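# A short proof of consistency and sparsity for robust function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Exponential squared loss; functional response; group SCAD; oracle property; regression splines.

*MSC 2020:* Primary 62G20; secondary 62G08, 62G35.

**Abstract:** The main theorem of Cai, Xue & Cao (2022) states that, in function-on-scalar regression with a fixed number of bounded predictors, exponential squared loss with a group SCAD penalty has a local minimizer that converges at the rate $n^{-r/(2r+1)}$ and removes the irrelevant predictors. We give a short proof based on a Taylor inequality at a single grid point. Its only probabilistic input is the variance of a sample mean. With $J$ B-splines, $J\to\infty$ and $J=o(n)$, it gives the rate $n^{-1/2}+J^{-r}$. We make two of the original hypotheses quantitative: the grid must be dense relative to the spline space, and the expected curvature of the loss must be uniformly positive. Examples show that the theorem is false if either requirement is dropped. Under an additional upper bound on the density of the grid, we also recover the companion result on asymptotic normality, whose published bias term needs correction.

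## 1. INTRODUCTION

In imaging and gene expression studies, each subject often contributes a whole curve, and one asks which of several scalar covariates affect it. A standard model is

$$Y(t)=X^T\beta(t)+\epsilon(t),\qquad t\in[0,1],\tag{1}$$

where $X\in\mathbb R^p$, $\beta=(\beta_1,\dots,\beta_p)^T$ is unknown, and the error process $\epsilon$ is independent of $X$. Wang, Chen & Li (2007) selected variables in this model by least squares with a group version of the SCAD penalty of Fan & Li (2001). To resist outliers, Cai, Xue & Cao (2022), henceforth CXC, substituted the exponential squared loss of Wang et al. (2013). Their Theorem 1 gives the convergence rate and sparsity of a local minimizer, and their Theorem 2 describes its pointwise distribution.

The difficulty is that both loss and penalty are nonconvex, while the number of parameters grows. The usual scheme, due to Fan & Li (2001), expands the penalized criterion on a shrinking sphere and then proves sparsity. Its spline versions control the eigenvalues of a random matrix of growing size (Huang, Wu & Zhou, 2004; Wang, Li & Huang, 2008). Loh (2017) and Luo & Gao (2019) treat nonconvex losses through a local restricted strong convexity inequality, which must hold uniformly over a ball. They also need the curvature of the loss to dominate the concavity of the penalty, whereas here the curvature in the spline coefficients tends to zero on a regular grid. For convex losses without variable selection, Kalogridis & Van Aelst (2023) and Kalogridis, Nagy & Cavazzutti (2026) obtain sharp rates by reproducing kernel methods.

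In this article, we avoid proving any convexity of the empirical loss. All subjects share one grid, so the loss is an average of $p$-dimensional losses, one for each grid point. On a ball of fixed radius, each of these lies between two parabolas, up to an additive error with mean $O(1/n)$. Averaging this inequality gives the rate, and the rate gives sparsity. No concentration inequality, covering argument or random matrix of growing size is needed, and dependence within a curve plays no role. The only spline theorem that this proof quotes is the classical approximation bound.

Two devices are borrowed. We construct an oracle estimator and then check that it is a local minimizer, as do Kim, Choi & Oh (2008), Fan & Lv (2011) and Loh (2017). We also compare the loss at the estimator with the loss at an approximant, which is the familiar basic inequality (van de Geer, 2000). The simplification comes from the pointwise inequality that feeds these devices. The supplement containing the proofs of CXC was not available to us, so our comparison of methods refers to the works above.

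Section 2 defines the estimator and Section 3 states the results. Section 4 gives three examples that explain where our statements differ from the printed ones. Section 5 is a brief discussion. The proofs are in the Appendix.

## 2. ESTIMATION METHOD

We observe $n$ independent copies $(X_i,Y_i)$ from Equation (1) on a deterministic grid $0=t_1\le\dots\le t_m=1$, which may depend on $n$. Write $\epsilon_{ik}=\epsilon_i(t_k)$. The functions $\beta_1,\dots,\beta_d$ are not identically zero, and $\beta_j\equiv0$ for $j>d$.

Let $B=(B_1,\dots,B_J)^T$ be the B-spline basis of order $q$ on $[0,1]$, where $J=J_n$. The interior knots are simple, and the ratio of the longest to the shortest knot interval is bounded. For $\gamma=(\gamma_1^T,\dots,\gamma_p^T)^T$ with $\gamma_j\in\mathbb R^J$, put

$$f_\gamma(t)=\big(B(t)^T\gamma_1,\dots,B(t)^T\gamma_p\big)^T .$$

Fix $h>0$ and let $\phi(x)=1-\exp(-x^2/h)$. After division by $nm$, the criterion of CXC is $\mathcal L=Q+P$, where

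$$Q(\gamma)=\frac1{nm}\sum_{i=1}^n\sum_{k=1}^m\phi\big(Y_i(t_k)-X_i^Tf_\gamma(t_k)\big),\qquad P(\gamma)=\sum_{j=1}^p p_\lambda(|\gamma_j|).$$

Here $|\cdot|$ is the Euclidean norm and $p_\lambda$ is the SCAD penalty with $\lambda=\lambda_n$ and fixed $a>2$. This penalty is continuous and nondecreasing on $[0,\infty)$, equals $\lambda x$ for $0\le x\le\lambda$, and is constant for $x\ge a\lambda$. A local minimizer $\hat\gamma$ gives the estimator $\hat\beta=f_{\hat\gamma}$.

## 3. ASYMPTOTIC PROPERTIES

For matrices, $|\cdot|$ is the Frobenius norm, and $\rho_{\min},\rho_{\max}$ are the extreme eigenvalues. For functions, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L_2$ and supremum norms, and $\|f\|_m^2=m^{-1}\sum_k|f(t_k)|^2$. The letters $c,C$ denote positive constants that do not depend on $n,m,k,t$, and $n$ is always taken large enough. Set

$$F(t)=\mathbb E\,\phi''(\epsilon(t)),\qquad K=\frac1m\sum_{k=1}^mB(t_k)B(t_k)^T.$$

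The conditions of CXC are as follows.

- (C1) The dimension $p$ is fixed, $X$ is bounded, and $\Sigma=\mathbb E(XX^T)$ is positive definite.
- (C2) Each $\beta_j$ has $r$ continuous derivatives, where $2\le r\le q$.
- (C3) $J\asymp n^{1/(2r+1)}$.
- (C4) $\mathbb E\,\phi'(\epsilon(t))=0$ and $F(t)>0$ for every $t$.
- (C5) The matrix $G=\big(\mathbb E\,\phi'(\epsilon_{1k})\phi'(\epsilon_{1l})\big)_{k,l\le m}$ satisfies $\rho_{\min}(G)\ge c$.

CXC impose (C4) for every $h$, but we use it only for the chosen one. They assume a dense grid without defining the term, and they do not say that the positivity in (C4) is uniform. We state these requirements as (U1) and (U2). Condition (U3) is used only in Theorem 2.

- (U1) $\inf_tF(t)>0$.
- (U2) $\rho_{\min}(K)\ge c/J$.
- (U3) $\rho_{\max}(K)\le C/J$.

Condition (U1) follows from (C4) whenever the law of $\epsilon(t)$ is weakly continuous in $t$. Condition (U2) holds if $m/J\to\infty$ and the gaps of the grid are at most $C/m$. If the gaps are also at least $c/m$, then (U3) holds; see Appendix A.3. Kalogridis & Van Aelst (2023) make analogous assumptions on curvature and gaps. Examples 1 and 2 show that Theorem 1 of CXC is false if either (U1) or (U2) is omitted.

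**Theorem 1.** *Assume (C1), (C2), (C4), (U1) and (U2). Let $J\to\infty$ and $J/n\to0$, and put $\delta_n=n^{-1/2}+J^{-r}$. If $\lambda\to0$ and $\lambda/\delta_n\to\infty$, then, with probability tending to one, $\mathcal L$ has a local minimizer $\hat\gamma$ such that*

*(i) $\|\hat\beta_j-\beta_j\|=O_p(\delta_n)$ for $j=1,\dots,p$;*

*(ii) $\hat\beta_j\equiv0$ for $j=d+1,\dots,p$.*

**Remark 1.** Under (C3), $\delta_n\asymp n^{-r/(2r+1)}$. We thus obtain Theorem 1 of CXC with its rate and its full range of $\lambda$, and with no upper bound on $m$. If $n^{1/(2r)}\le J=o(n)$, the rate is $n^{-1/2}$. This agrees with the dense-design rate of Cai & Yuan (2011) for mean estimation.

**Remark 2.** To have a local minimizer for every sample, use a global minimizer on the exceptional event. One always exists. Indeed, $\mathcal L(\gamma)$ is a finite sum of terms $\psi_l(A_l\gamma)$, where $A_l$ is linear and $\psi_l$ is bounded, continuous and tends to its supremum at infinity. Choose a minimizing sequence along which each $A_l\gamma$ either converges or tends to infinity in norm. The range of a linear map is closed, so a single vector attains all the finite limits. That vector minimizes $\mathcal L$.

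For the second theorem, let $X^{(1)}$ consist of the first $d$ predictors, let $\Sigma_1=\mathbb E(X^{(1)}X^{(1)T})$, and let $e_j$ be the $j$th unit vector in $\mathbb R^d$. Define

$$D=\frac1m\sum_kF(t_k)B(t_k)B(t_k)^T,\qquad \omega_k(t)=\frac1mB(t_k)^TD^{-1}B(t),$$

and $\omega=(\omega_1,\dots,\omega_m)^T$. Then $(\Pi f)(t)=\sum_k\omega_k(t)F(t_k)f(t_k)$ is the least squares spline fit to $f$ with weights $F(t_k)$. For $j\le d$, put

$$b_j^*=\Pi\beta_j-\beta_j,\qquad L_j(t)=\frac1n\sum_{i=1}^n e_j^T\Sigma_1^{-1}X_i^{(1)}\sum_{k=1}^m\omega_k(t)\phi'(\epsilon_{ik}).$$

**Theorem 2.** *Assume the conditions of Theorem 1, together with (C3) and (U3). Let $\hat\gamma$ be any local minimizer as in that theorem. For $j\le d$ and fixed $t\in[0,1]$:*

*(i) $\hat\beta_j(t)-\beta_j(t)=b_j^*(t)+L_j(t)+O_p(J/n)$, and $\|b_j^*\|_\infty=O(J^{-r})$.*

*(ii) $L_j(t)$ has mean zero and variance $\sigma_j^2(t)=n^{-1}(\Sigma_1^{-1})_{jj}\,\omega(t)^TG\,\omega(t)=O(1/n)$.*

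*(iii) If also (C5) holds and $Jm/n\to0$, then*

$$\frac{\hat\beta_j(t)-\beta_j(t)-b_j^*(t)}{\sigma_j(t)}\xrightarrow{D}N(0,1).$$

**Remark 3.** Multiplying out the Kronecker products in Theorem 2 of CXC shows that their variance formula has leading term $\sigma_j^2(t)$. Their growth condition is also the one above. Since $\Pi1=1$, their bias formula reduces to

$$b_j(t)=J^{-r+1/2}\,e_j^T\Sigma_1^{-1}\mathbb E(X^{(1)})\,\{1+o(1)\}.\tag{2}$$

Example 3 shows that this centring is incorrect. We therefore prove the result with $b_j^*$ in its place.

## 4. EXAMPLES

Take $p=d=1$, $X\equiv1$, $\beta\equiv1$ and $q=r=2$. Use equally spaced knots with spacing $H\asymp n^{-1/5}$, and any $\lambda$ allowed by Theorem 1. If $\epsilon(t)\sim N(0,s^2)$ with $s\ge0$, then $\mathbb E\,\phi'(\epsilon(t))=0$ and $F(t)=(2/h)(1+2s^2/h)^{-3/2}$. Hence (C1)–(C4) hold in all three examples.

Call $\gamma$ *close* if $\|f_\gamma-1\|\le1/2$. By the norm inequalities (3) and (7) in the Appendix, a close $\gamma$ satisfies $|\gamma|\ge1/2>a\lambda$ and $\|f_\gamma\|_\infty\le C\sqrt J$. In particular, $P$ is constant near it. Below, $\xi$ is standard normal.

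**Example 1 (without (U1)).** Use $m=n$ equally spaced points, so that (U2) holds. Let $\epsilon(0)=0$ and $\epsilon(t)=e^{1/t}\xi$ for $t>0$. With probability tending to one, $\min_i|\xi_i|\ge n^{-2}$. For every close $\gamma$, all residuals at grid points in $(0,2H)$ then have absolute value at least $n^{-2}e^{1/(2H)}-C\sqrt J$, which tends to infinity. Thus $\phi''$ is negative at each of them.

The function $B_2$ is positive exactly on $(0,2H)$, so $\mathcal L$ has a negative second derivative in the coefficient of $B_2$. No close $\gamma$ is a local minimizer, and conclusion (i) of Theorem 1 fails.

**Example 2 (without (U2)).** Let the grid consist of $t_1=0$, $t_2=e^{-n}$ and $n$ equally spaced points from $2H$ to $1$. Its largest gap tends to zero. Let $\epsilon(0)=0$ and $\epsilon(t)=\xi$ for $t>0$, so that (U1) holds. At a close local minimizer, stationarity in the coefficients of $B_2$ and $B_1$ gives

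$$\sum_i\phi'\big(\xi_i+1-f_\gamma(t_2)\big)=0,\qquad f_\gamma(0)=1.$$

Since $\phi'$ is Lipschitz, $|f_\gamma(t_2)-1|\ge c\,|n^{-1}\sum_i\phi'(\xi_i)|$. By the central limit theorem, the right side exceeds $1/n$ with probability tending to one. The slope of $f_\gamma$ on $[0,H]$ then has absolute value at least $e^n/n$, which contradicts closeness. Again (i) fails.

**Example 3 (the bias).** Use $m=\lceil\sqrt n\,\rceil$ equally spaced points and independent standard normal errors. All conditions of Theorem 2 hold, and $b_1^*=0$. Hence $(\hat\beta_1(t)-1)/\sigma_1(t)$ is asymptotically standard normal. Equation (2), however, gives $b_1(t)/\sigma_1(t)\ge c\sqrt n\,J^{-3/2}\to\infty$. With that centring, the standardized estimator tends to $-\infty$ in probability.

## 5. DISCUSSION

On a common grid, consistency and sparsity follow from an inequality in fixed dimension. Beyond (C4) and (U1), the proof of Theorem 1 uses only the boundedness of the first three derivatives of the loss. Of the penalty, it uses only linearity near zero and constancy beyond $a\lambda$.

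Like the original theorem, ours concerns the existence of a good local minimizer. It does not show that a particular algorithm finds one. Sparse, subject-specific grids would need a different argument, because each grid point would no longer carry $n$ observations.

## APPENDIX

### A.1. Proof of Theorem 1

The B-splines are nonnegative, sum to one, and have supports of length at most $C/J$. Thus $|B(t)|\le1$, and Jensen's inequality gives $|f_\gamma(t)|^2\le\sum_{j,s}\gamma_{js}^2B_s(t)$. Together with (U2), this yields

$$\|f_\gamma\|_\infty\le|\gamma|,\qquad c\|f_\gamma\|\le J^{-1/2}|\gamma|\le C\|f_\gamma\|_m .\tag{3}$$

For $r\le q$, every $g\in C^{(r)}[0,1]$ is within $CJ^{-r}\|g^{(r)}\|_\infty$ of a spline in the supremum norm (de Boor, 2001, Chapter XII). So there is a $\gamma^0$ with $\|f_{\gamma^0}-\beta\|_\infty\le CJ^{-r}$ and $\gamma_j^0=0$ for $j>d$.

**Step 1: One grid point.** For $v\in\mathbb R^p$, let $\ell_k(v)=n^{-1}\sum_i\phi(\epsilon_{ik}-X_i^Tv)$. Then

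$$Q(\gamma)=\frac1m\sum_k\ell_k\big(f_\gamma(t_k)-\beta(t_k)\big).$$

By (C1), the derivatives of $\ell_k$ of orders one to three are bounded by a nonrandom constant. Put

$$w_k=|\nabla\ell_k(0)|+|\nabla^2\ell_k(0)-F(t_k)\Sigma|,\qquad W^2=\frac1m\sum_kw_k^2 .$$

By (C4) and the independence of $X$ and $\epsilon$, each term of $w_k$ is the norm of an average of $n$ independent, bounded, centred variables. Hence $\mathbb Ew_k^2\le C/n$, and $W=O_p(n^{-1/2})$.

For $|v|\le1$, Taylor's formula gives

$$\big|\ell_k(v)-\ell_k(0)-\tfrac12F(t_k)v^T\Sigma v\big|\le w_k|v|+C|v|^3 .$$

By (C1) and (U1), the quadratic term lies between $3\kappa|v|^2$ and $C|v|^2$ for a constant $\kappa>0$. Fix $\eta\in(0,1/2]$ so that the cubic term is at most $\kappa|v|^2$ when $|v|\le2\eta$. Since $w_k|v|\le\kappa|v|^2+w_k^2/(4\kappa)$,

$$\kappa|v|^2-Cw_k^2\ \le\ \ell_k(v)-\ell_k(0)\ \le\ C|v|^2+Cw_k^2,\qquad |v|\le2\eta.\tag{4}$$

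**Step 2: The rate.** Let $\hat\gamma$ minimize $Q$ on the compact set

$$\Omega=\{\gamma:\ |\gamma-\gamma^0|\le\eta,\ \ \gamma_j=0\text{ for }j>d\}.$$

Then (ii) holds by construction. By (3), $\|f_\gamma-\beta\|_\infty\le2\eta$ throughout $\Omega$. Average (4) over $k$, using the lower bound at $\hat\gamma$ and the upper bound at $\gamma^0$. Since $Q(\hat\gamma)\le Q(\gamma^0)$,

$$\kappa\|\hat\beta-\beta\|_m^2\le C\|f_{\gamma^0}-\beta\|_m^2+CW^2=O_p(\delta_n^2).\tag{5}$$

Thus $\|\hat\beta-f_{\gamma^0}\|_m=O_p(\delta_n)$. Applying (3) to $\hat\gamma-\gamma^0$ gives (i), and also $|\hat\gamma-\gamma^0|=O_p(\sqrt J\delta_n)=o_p(1)$.

**Step 3: Local minimality.** We have $|\nabla\ell_k(v)|\le w_k+C|v|$ and $|B(t_k)|\le1$. The chain rule, the Cauchy–Schwarz inequality and (5) give

$$|\nabla Q(\hat\gamma)|\le W+C\|\hat\beta-\beta\|_m=o_p(\lambda).$$

For $j\le d$, we also have $|\hat\gamma_j|\ge\|\hat\beta_j\|\to\|\beta_j\|>0$ in probability. So, with probability tending to one, the inequalities

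$$|\gamma-\gamma^0|<\eta,\qquad|\nabla Q(\gamma)|<\lambda,\qquad|\gamma_j|>a\lambda\ \ (j\le d),\qquad|\gamma_j|<\lambda\ \ (j>d)\tag{6}$$

hold at $\gamma=\hat\gamma$. By continuity, they hold on a ball $V\subset\mathbb R^{pJ}$ centred at $\hat\gamma$.

Given $\gamma\in V$, obtain $\bar\gamma$ by setting its blocks with $j>d$ to zero. Then $\bar\gamma\in V\cap\Omega$, and (6) gives

$$Q(\gamma)\ge Q(\bar\gamma)-\lambda|\gamma-\bar\gamma|\ge Q(\hat\gamma)-\lambda\sum_{j>d}|\gamma_j|,\qquad P(\gamma)=P(\hat\gamma)+\lambda\sum_{j>d}|\gamma_j|.$$

Adding these shows that $\mathcal L(\gamma)\ge\mathcal L(\hat\gamma)$ on $V$. ∎

### A.2. Proof of Theorem 2

We use two further standard facts. First, $B_sB_{s'}\equiv0$ when $|s-s'|\ge q$, which implies $|B(t)|^2\ge1/q$. Second, the basis is stable (DeVore & Lorentz, 1993, Chapter 5, Section 4):

$$|\theta|\le C\sqrt J\,\|B^T\theta\|,\qquad\theta\in\mathbb R^J.\tag{7}$$

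**Step 1: The weights.** We claim that, uniformly in $t$,

$$\max_k|\omega_k(t)|\le CJ/m,\qquad\sum_k|\omega_k(t)|\le C,\qquad|\omega(t)|^2\ge cJ/m.\tag{8}$$

Bounds of this kind are classical (Zhou, Shen & Wolfe, 1998). We derive them from the decay of inverses of band matrices, an idea found in Demko, Moss & Smith (1984).

By (U1)–(U3), the spectrum of $JD$ lies in a fixed interval $[c_0,C_0]$ with $c_0>0$. Hence

$$D^{-1}=\frac J{C_0}\sum_{l\ge0}(I-JD/C_0)^l .$$

Each column of the $l$th power has at most $2lq+1$ nonzero entries, each of size at most $(1-c_0/C_0)^l$. The absolute column sums of $D^{-1}$ are therefore $O(J)$. So $\theta=D^{-1}B(t)$ satisfies $\sum_s|\theta_s|\le CJ$, which proves the first bound.

Next, $m^{-1}\sum_kB_s(t_k)$ is a row sum of the band matrix $K$, and is at most $C/J$ by (U3). This proves the second bound. Finally, $|\theta|\ge cJ$, so $|\omega(t)|^2=m^{-1}\theta^TK\theta\ge cJ/m$.

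By (8), $\Pi$ is bounded in the supremum norm. It also fixes every spline. Applying $\Pi-I$ to $\beta-f_{\gamma^0}$ gives $\|b_j^*\|_\infty\le CJ^{-r}$.

**Step 2: Linearization.** With probability tending to one, the irrelevant blocks of $\hat\gamma$ vanish and the others have norm greater than $a\lambda$. After deleting the irrelevant predictors, we may therefore assume $p=d$ and $\nabla Q(\hat\gamma)=0$. Theorem 1(i) and (7) give $|\hat\gamma-\gamma^0|=O_p(J^{1/2-r})$. By (3) and (U3),

$$\|\hat\beta-\beta\|_\infty=O_p(J^{1/2-r}),\qquad\|\hat\beta-\beta\|_m=O_p(J^{-r}).\tag{9}$$

Put $v_k=\hat\beta(t_k)-\beta(t_k)$ and $g_k=n^{-1}\sum_i\phi'(\epsilon_{ik})X_i$. Taylor's formula gives

$$\nabla\ell_k(v_k)=-g_k+F(t_k)\Sigma v_k+R_k,\qquad|R_k|\le w_k|v_k|+C|v_k|^2.$$

Stationarity means $\sum_k\nabla\ell_k(v_k)B(t_k)^T=0$. Multiply on the right by $m^{-1}D^{-1}B(t)$ and write $u=\hat\beta-\Pi\beta$. The result is

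$$\Sigma u(t)=\sum_k\omega_k(t)(g_k-R_k).\tag{10}$$

The right side is the fit by $\Pi$ to the values $(g_k-R_k)/F(t_k)$. By (U1), $\Pi$ is an orthogonal projection for a norm uniformly equivalent to $\|\cdot\|_m$. Hence (9) and (C3) give

$$\|u\|_m^2\le\frac Cm\sum_k\big(|g_k|^2+|R_k|^2\big)=O_p(n^{-1}+J^{1-4r})=O_p(n^{-1}).$$

Since $|v_k|\le|u(t_k)|+CJ^{-r}$, we have $|R_k|\le C\big(w_k^2+|u(t_k)|^2+J^{-2r}\big)$. The first two bounds in (8) now yield

$$\sum_k|\omega_k(t)|\,|R_k|\le CJ\big(W^2+\|u\|_m^2\big)+CJ^{-2r}=O_p(J/n).$$

Substitution in (10) proves (i).

**Step 3: The limit law.** By (C1), (C4) and (8), $nL_j(t)$ is a sum of $n$ independent, identically distributed, centred variables bounded by $C$. Because $X$ and $\epsilon$ are independent, each has variance $(\Sigma_1^{-1})_{jj}\,\omega(t)^TG\omega(t)$. This proves (ii).

Under (C5), the last bound in (8) gives $\sigma_j^2(t)\ge cJ/(mn)$. The variance of the sum is then at least $cnJ/m\to\infty$, so Lindeberg's theorem gives $L_j(t)/\sigma_j(t)\xrightarrow{D}N(0,1)$. The remainder in (i), divided by $\sigma_j(t)$, is $O_p(\sqrt{Jm/n})=o_p(1)$. This proves (iii). ∎

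### A.3. Grids satisfying (U2) and (U3)

Suppose that $m/J\to\infty$, and let $g=B^T\theta$. Equivalence of norms on polynomials of degree less than $q$, rescaled to each knot interval, gives $\|g'\|\le CJ\|g\|$. If all gaps of the grid are at most $C/m$, then

$$\|g\|^2\le\frac Cm\sum_{k<m}\Big\{g(t_k)^2+\int_{t_k}^{t_{k+1}}|(g^2)'|\Big\}\le C\|g\|_m^2+\frac{CJ}m\|g\|^2 .$$

Absorbing the last term and using (7) proves (U2).

If all gaps are at least $c/m$, the support of each $B_s$ contains at most $Cm/J$ grid points. The nonnegative matrix $K$ then has row sums at most $C/J$, which proves (U3). ∎
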